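\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{A Short Proof of the Decode-and-Forward Rate for Finite-Memory Relay Channels with Inter-symbol Interference and Colored Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power-constrained relay channel with inter-symbol interference (ISI) and colored Gaussian noise, both of finite memory, is revisited. Choudhuri and Mitra expressed its decode-and-forward (DF) rate as an optimization over power spectra, first for a circular model and then, through a limit, for the linear channel. Here both formulas are obtained from one short argument, which bounds entropy from above and below by Jensen's inequality. No decomposition into parallel channels, equivalence between the two models, or minimax theorem is needed, and the error at finite block length is explicit. The same argument shows that their compress-and-forward (CF) rate is achievable, and that on the circular channel stationary Gaussian inputs are optimal for CF when the quantization noise is stationary Gaussian. It also gives their cut-set bound for the circular channel with a relay that works block by block. An example shows that the cut-set formula can fail for the linear channel if the relay works symbol by symbol.
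\end{abstract}

\section{Introduction}
The study of relay channels goes back to van der Meulen \cite{Meulen}. For memoryless channels, Cover and El Gamal \cite{Cover79} established the decode-and-forward (DF) and compress-and-forward (CF) rates and the cut-set upper bound. For channels with inter-symbol interference (ISI), multi-letter expressions appear in \cite{Marina}. Choudhuri and Mitra \cite{CM} gave single-letter expressions for ISI and colored Gaussian noise. Their main result is the DF formula, which says that nothing is gained by correlating the inputs across frequencies. It is stated for a circular channel in \cite[Thm.~1]{CM} and for the linear channel in \cite[Thm.~3]{CM}. We give one proof of both statements, for arbitrary input distributions.

The established method for such problems \cite{Hirt,Cheng,Goldsmith} has three stages. The circular channel is split into parallel channels and solved, it is shown to be asymptotically equivalent to the linear channel, and the limit of the finite-dimensional optimization problems is computed. In \cite{CM} these stages use, respectively, triangular factorizations and determinant identities, the equivalence theorem of \cite{Goldsmith}, and a minimax theorem with Riemann sums. The shortest route known to us replaces the first stage by the argument of Liang, Veeravalli and Poor \cite{LVP} for parallel relay channels, whose Theorem 3 has the same form when all sub-channels are degraded. That route still needs the other two stages.

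Our proof has a single stage. The entropy of a block is bounded directly by an integral over frequency, and it makes no difference whether the frequencies form a finite grid or the whole circle. An upper bound applied to the output and a lower bound applied to the noise give the converse. Exchanging the two gives achievability. Apart from the memoryless DF coding theorem, which \cite{CM} also uses, only textbook facts enter.

The ingredients are classical. The two entropy bounds are instances of the Berezin--Lieb inequalities \cite{Berezin,Lieb}, which are a known route to Szeg\H{o}-type theorems (see {\em e.g.} \cite{Camper}), and the lower one is a standard bound on Toeplitz determinants \cite{GS}. Splitting the source input into its conditional mean and a remainder comes from the scalar converse in \cite{Cover79}, and guard intervals are standard. Our contribution is the observation that together they prove the whole theorem.

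Section II fixes the models. Section III-A contains the proof of the DF theorem, and Sections III-B and III-C apply it to CF and to the cut-set bound. Section IV shows that the circular DF and cut-set values converge when the noise spectra have no zeros. Section V gives an example that limits the scope of \cite[Thm.~4]{CM}, and Section VI concludes.

\section{Channel Models and Coding Theorems}
Signals are real and logarithms are natural. The \textit{linear Gaussian relay channel} (LGRC) with memory $m$ is
\begin{equation}\label{eq:model}
y_R=h_{SR}*x_S+v_R,\qquad y_D=h_{SD}*x_S+h_{RD}*x_R+v_D ,
\end{equation}
where the impulse responses are supported on $\{0,\dots,m\}$ and have frequency responses $H_{SR},H_{SD},H_{RD}$. The noises are independent, zero-mean, stationary Gaussian processes whose autocorrelations $R_q[k]$, $q\in\{R,D\}$, vanish for $|k|>m$. Their spectra $N_q(\omega)=\sum_kR_q[k]e^{-jk\omega}$ are nonzero trigonometric polynomials, so $\log N_q$ is integrable. Input blocks of length $n$ must satisfy $E\|x_S\|^2\le nP_S$ and $E\|x_R\|^2\le nP_R$.

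For $n>m$, the $n$-block \textit{circular Gaussian relay channel} ($n$-CGRC) acts independently on blocks of length $n$. Its convolutions are circular, and its noise covariances are circulant with eigenvalues $N_q(\omega_i)$, $\omega_i=2\pi i/n$. These are assumed positive, as the formulas of \cite{CM} require.

To treat the two channels together, let $\mu$ be the uniform probability measure $\mu_n$ on $\{\omega_i\}$ for the $n$-CGRC, and the measure $\mu_\infty=d\omega/2\pi$ on the circle for the LGRC. A zero-mean process $z$ has \textit{spectrum} $S$ if $E[z_kz_l]=\int e^{j(k-l)\omega}S\,d\mu$. A filter $G$ with $G(-\omega)=\overline{G(\omega)}$ and $\int|G|^2S\,d\mu<\infty$ turns it into a real process $Gz$ with spectrum $|G|^2S$. For $\mu_n$ these processes are $n$-periodic, and a block of the $n$-CGRC is one period of (\ref{eq:model}). We write
\[
J(s)=\frac12\int\log(1+s)\,d\mu,\qquad \Lambda(S)=\frac12\int\log(2\pi eS)\,d\mu .
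\]

We shall examine windows of $L$ samples, always with $L=n$ in the circular case. The transform of $z\in\mathbb R^L$ is denoted by the capital letter, $Z(\omega)=L^{-1/2}\sum_{k=1}^Lz_ke^{-jk\omega}$. For both measures,
\begin{equation}\label{eq:parseval}
\int|Z|^2d\mu=\|z\|^2/L .
\end{equation}
The effect of the window on the noise is measured by
\[
N_q^{(L)}=E|V_q|^2,\qquad \epsilon_L=\max_{q\in\{R,D\}}J\big(|N_q^{(L)}-N_q|/N_q\big).
\]
For the $n$-CGRC, $\epsilon_L=0$. For the LGRC, $N_q^{(L)}=\sum_k(1-|k|/L)^+R_q[k]e^{-jk\omega}$ tends to $N_q$ uniformly, so $\epsilon_L\to0$ by dominated convergence. Since $1+a+b\le(1+a)(1+b)$ for $a,b\ge0$, every function $s\ge0$ satisfies
\begin{equation}\label{eq:noise}
\Lambda\big(s+N_q^{(L)}\big)\le\Lambda(N_q)+J(s/N_q)+\epsilon_L .
\end{equation}

For input blocks of length $n$, independent of the noises, and the outputs at times $1,\dots,n$, put
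\[
I_1=I(x_S;y_R|x_R),\qquad I_2=I(x_S,x_R;y_D),\qquad I_3=I(x_S;y_R,y_D|x_R).
\]
In the LGRC the inputs are taken to be zero outside the block. We use the following facts about a channel that is memoryless from block to block, and whose relay input depends only on earlier blocks \cite{Cover79}, \cite[Ch.~16]{EK}. Rates are per block, and input laws obey the power constraints.
\begin{itemize}
\item For any input law, DF achieves all rates below $\min\{I_1,I_2\}$.
\item For independent inputs and any test channel $p(\hat y_R|y_R,x_R)$, CF achieves all rates below $\min\{\hat I,I_2-\Delta\}$, where $\hat I=I(x_S;\hat y_R,y_D|x_R)$ and $\Delta=I(y_R;\hat y_R|x_S,x_R,y_D)$.
\item The capacity is at most $\sup\min\{I_3,I_2\}$.
\end{itemize}

\section{Bounds for the Circular and Linear Channels}

\subsection{Achievable Rate: Decode-and-Forward}
An \textit{allocation} is a triple $(u,c,r)$ of nonnegative measurable functions of $\omega$ with $\int(u+c)\,d\mu\le P_S$ and $\int r\,d\mu\le P_R$. In the notation of \cite{CM}, $u=\alpha(\omega)P_S(\omega)$, $c=\bar\alpha(\omega)P_S(\omega)$ and $r=P_R(\omega)$. Define
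\begin{gather*}
P=|H_{SD}|^2u+\big(|H_{SD}|\sqrt c+|H_{RD}|\sqrt r\big)^2,\\
C_1=J\big(|H_{SR}|^2u/N_R\big),\qquad C_2=J(P/N_D),\qquad C_{DF}(\mu)=\max_{(u,c,r)}\min\{C_1,C_2\}.
\end{gather*}
Thus $C_{DF}(\mu_n)$ and $C_{DF}(\mu_\infty)$ are the expressions in Theorems 1 and 3 of \cite{CM}. The first maximum exists by compactness. The second may be read as a supremum below; the Appendix shows that it is attained.

\begin{theorem}\label{thm:df}
Let $D_n=\frac1n\sup\min\{I_1,I_2\}$, the supremum being over all input laws that obey the power constraints.
\begin{enumerate}
\item[(a)] For the $n$-CGRC, the DF rate $D_n$ equals $C_{DF}(\mu_n)$. It is attained by jointly Gaussian inputs whose covariances and cross-covariance are circulant.
\item[(b)] For the LGRC, DF achieves all rates below $C_{DF}(\mu_\infty)$, and $D_n\to C_{DF}(\mu_\infty)$. More precisely, for $n>m$,
\[
\Big(1-\frac mn\Big)\big(C_{DF}(\mu_\infty)-\epsilon_{n-m}\big)\le D_n\le\Big(1+\frac mn\Big)\big(C_{DF}(\mu_\infty)+\epsilon_{n+m}\big).
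\]
\end{enumerate}
\end{theorem}

The proof rests on one lemma.

\begin{lemma}\label{lem:entropy}
Let $z$ be a random vector in $\mathbb R^L$ with finite second moments.
\begin{enumerate}
\item[(a)] For any random vector $t$, $\;h(z|t)\le L\,\Lambda\big(E|Z-E[Z|t]|^2\big)$.
\item[(b)] If $z$ is a window of a Gaussian process with spectrum $S$, then $h(z)\ge L\,\Lambda(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K$ be the covariance of $z-E[z|t]$ in (a), and of $z$ in (b). Let $\lambda_i$ and $\phi_i$ be its eigenvalues and real orthonormal eigenvectors, and put $p_i=|\Phi_i|^2$. Then $\sum_ip_i(\omega)=1$, because $L^{-1/2}(e^{jk\omega})_k$ is a unit vector. By (\ref{eq:parseval}), each $Lp_i\,d\mu$ is a probability measure. Jensen's inequality can therefore be applied in either variable.

In (a), $E|Z-E[Z|t]|^2=\sum_i\lambda_ip_i$. Since the Gaussian law maximizes entropy for a given covariance,
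\[
h(z|t)\le h(z-E[z|t])\le\frac12\sum_i\log(2\pi e\lambda_i)
=\frac L2\int\sum_ip_i\log(2\pi e\lambda_i)\,d\mu\le L\,\Lambda\Big(\sum_i\lambda_ip_i\Big).
\]
In (b), $\lambda_i=\phi_i^TK\phi_i=\int S\,Lp_i\,d\mu$, so
\[
h(z)=\frac12\sum_i\log(2\pi e\lambda_i)\ge\frac12\sum_i\int\log(2\pi eS)\,Lp_i\,d\mu=L\,\Lambda(S).\qedhere
\]
\end{proof}

In particular, by (\ref{eq:noise}) with $s=0$, each noise window satisfies
\begin{equation}\label{eq:hv}
L\,\Lambda(N_q)\le h(v_q)\le L\big(\Lambda(N_q)+\epsilon_L\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:df}]
\textit{Upper bound.} Fix any input law. In the LGRC take $L=n+m$ and observe the outputs up to time $L$, which can only increase the mutual informations. The window then contains the whole convolution, so for either channel
\[
Y_R=H_{SR}X_S+V_R,\qquad Y_D=H_{SD}X_S+H_{RD}X_R+V_D
\]
on the support of $\mu$. Let $M=E[X_S|x_R]$ and
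\[
u=E|X_S-M|^2,\qquad c=E|M|^2,\qquad r=E|X_R|^2 .
\]
The remainder $X_S-M$ is orthogonal to every square-integrable function of $x_R$. Hence $u+c=E|X_S|^2$, and $(u,c,r)$ is an allocation by (\ref{eq:parseval}). Orthogonality and the triangle inequality in $L^2$ also give
\begin{align*}
E|Y_R-E[Y_R|x_R]|^2&=|H_{SR}|^2u+N_R^{(L)},\\
E|Y_D|^2&=|H_{SD}|^2u+E|H_{SD}M+H_{RD}X_R|^2+N_D^{(L)}\le P+N_D^{(L)} .
\end{align*}
By Lemma \ref{lem:entropy}(a), (\ref{eq:noise}) and the left side of (\ref{eq:hv}),
\begin{equation}\label{eq:upper}
I_1\le h(y_R|x_R)-h(v_R)\le L(C_1+\epsilon_L),\qquad I_2\le h(y_D)-h(v_D)\le L(C_2+\epsilon_L).
\end{equation}

\textit{Lower bound.} Fix any allocation. Since $\sqrt{cr}$ is concave, $C_1$ and $C_2$ are concave in $(u,c,r)$. They are also unchanged when the allocation is reflected by $\omega\mapsto-\omega$. Averaging with the reflection, we may assume that the allocation is even. For each link $l$ let $\sigma_l=\overline{H_l}/|H_l|$, with $\sigma_l=1$ where $H_l=0$. Take independent Gaussian processes $\xi,\zeta$ with spectrum $1$, and transmit $n$ samples of
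\begin{equation}\label{eq:inputs}
x_R=\sigma_{RD}\sqrt r\,\xi,\qquad x_S=\sigma_{SD}\sqrt c\,\xi+\sqrt u\,\zeta .
\end{equation}
These inputs obey the power constraints. In the LGRC discard the first $m$ outputs, so that $L=n-m$. For either channel, the retained outputs are windows of the stationary processes obtained by inserting (\ref{eq:inputs}) in (\ref{eq:model}). The process $y_D$ has spectrum $P+N_D$. The process $y_R-E[y_R|\xi]$ is independent of $\xi$ and has spectrum $|H_{SR}|^2u+N_R$. As $x_R$ is a function of $\xi$, Lemma \ref{lem:entropy}(b) and the right side of (\ref{eq:hv}) give, already for the retained outputs,
\begin{equation}\label{eq:lower}
I_1\ge h(y_R|\xi)-h(v_R)\ge L(C_1-\epsilon_L),\qquad I_2\ge h(y_D)-h(v_D)\ge L(C_2-\epsilon_L).
\end{equation}
Together, (\ref{eq:upper}) and (\ref{eq:lower}) prove (a) and the inequalities in (b).

\textit{Coding for the LGRC.} Cut time into blocks of length $n$, and let both receivers discard the first $m$ outputs of every block. The retained outputs involve only the inputs of their own block. Their noises are independent across blocks, being Gaussian and more than $m$ samples apart. The resulting block channel is memoryless, so by (\ref{eq:lower}) DF achieves all rates below $(1-m/n)(C_{DF}(\mu_\infty)-\epsilon_{n-m})$ per symbol. Let $n\to\infty$.
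\end{proof}

Circulant covariances are diagonal in the Fourier basis. Part (a) thus contains the conclusion of \cite{CM} that independent signaling across sub-bands is optimal for DF.

\subsection{Achievable Rate: Compress-and-Forward}
As in \cite{CM}, the test channel is $\hat y_R=y_R+\hat v$, where $\hat v$ is Gaussian, independent of all other variables, and has a spectrum $\hat N>0$. For the $n$-CGRC this means that its covariance is circulant. For an allocation $(u,0,r)$ put
\[
F_1=J\left(\frac{|H_{SR}|^2u}{N_R+\hat N}+\frac{|H_{SD}|^2u}{N_D}\right),\qquad
F_2=J\left(\frac{|H_{SD}|^2u+|H_{RD}|^2r}{N_D}\right)-J\left(\frac{N_R}{\hat N}\right).
\]
The objective in \cite[Thms.~2 and 5]{CM} is $F_1$, and the compression constraint there rearranges to $F_1\le F_2$.

\begin{theorem}\label{thm:cf}
\begin{enumerate}
\item[(a)] For either channel, if $F_1\le F_2$, then CF achieves all rates below $F_1$.
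\item[(b)] For the $n$-CGRC, consider independent inputs, Gaussian or not, and test channels of the above form with
\begin{equation}\label{eq:cfcons}
I(x_R;y_D)\ge I(y_R;\hat y_R|x_R,y_D).
\end{equation}
The supremum of $\hat I/n$ equals the supremum of $F_1$ over even $(u,r,\hat N)$ with $F_1\le F_2$.
\end{enumerate}
\end{theorem}

Evenness in (b) reflects the fact that the signals are real. The proof uses a version of (\ref{eq:upper}) and (\ref{eq:lower}) for both outputs together. Let $C_3=J(|H_{SR}|^2u/N_R+|H_{SD}|^2u/N_D)$.

\begin{lemma}\label{lem:two}
In the setting of (\ref{eq:upper}), $I_3\le L(C_3+2\epsilon_L)$. In the setting of (\ref{eq:lower}), $I_3\ge L(C_3-2\epsilon_L)$.
\end{lemma}
\begin{proof}
On the window in use, the mutual information is $h(y_D|x_R)+h(y_R|x_R,y_D)-h(v_R)-h(v_D)$. Put
\[
A=|H_{SD}|^2u+N_D,\qquad G=uH_{SR}\overline{H_{SD}}/A,\qquad B=|H_{SR}|^2u+N_R-|G|^2A .
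\]
Then $AB=N_RN_D+u(|H_{SR}|^2N_D+|H_{SD}|^2N_R)$, so $\Lambda(A)+\Lambda(B)=\Lambda(N_R)+\Lambda(N_D)+C_3$.

For the upper bound, define $A',G',B'$ with $N_q^{(L)}$ in place of $N_q$, and let $\tilde Y_q=Y_q-E[Y_q|x_R]$. Then $E|\tilde Y_D|^2=A'$ and $E|\tilde Y_R-G'\tilde Y_D|^2=B'$. The conditional mean minimizes the mean-square error, so Lemma \ref{lem:entropy}(a) bounds the two output entropies by $L\Lambda(A')$ and $L\Lambda(B')$. The formula for $AB$ shows that $A'B'\le AB\prod_q(1+|N_q^{(L)}-N_q|/N_q)$. Now apply (\ref{eq:hv}).

For the lower bound, let $\tilde y_q=y_q-E[y_q|\xi]$. The Gaussian processes $\tilde y_D$ and $\tilde y_R-G\tilde y_D$ have spectra $A$ and $B$ and zero cross-spectrum. They are therefore independent of each other, and also of $\xi$. Condition the first output entropy further on $\xi$, and the second on $\xi$ and the whole process $\tilde y_D$. Lemma \ref{lem:entropy}(b) bounds them below by $L\Lambda(A)$ and $L\Lambda(B)$. Again apply (\ref{eq:hv}).
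\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cf}]
Note that $\Delta=h(v_R+\hat v)-h(\hat v)$, and that $\hat I$ is $I_3$ for the channel whose relay noise is $v_R+\hat v$.

(a) The hypothesis implies $J(N_R/\hat N)<\infty$. Under this condition alone, we show that rates below $\min\{F_1,F_2\}$ are achievable. Replacing $\hat N$ by $\min\{\hat N,\kappa\}$ does not decrease $F_1$, and decreases $F_2$ by at most $J(N_R/\kappa)$, which vanishes as $\kappa\to\infty$. So we may assume that $\hat N$ is bounded, and then $\log\hat N$ is integrable.

Suppose first that $u,r,\hat N$ are even. In the LGRC the windowed spectra $(N_R+\hat N)^{(L)}$ are the Fej\'er means of a bounded function. They converge boundedly almost everywhere, so $\epsilon_L\to0$ also for the relay noise $v_R+\hat v$. The inputs (\ref{eq:inputs}) are independent because $c=0$. Lemmas \ref{lem:entropy} and \ref{lem:two}, with (\ref{eq:hv}) and (\ref{eq:lower}), give
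\[
\hat I\ge L\big(F_1-o(1)\big),\qquad I_2-\Delta\ge L\big(F_2-o(1)\big),
\]
with no error terms for the $n$-CGRC. Apply the CF coding theorem to the $n$-CGRC, or to the memoryless block channel built in the proof of Theorem \ref{thm:df}.

If the functions are not even, form the even extensions of their restrictions to $[0,\pi]$ and to $[-\pi,0]$. Code over pairs of blocks, using one extension in each block. The powers and the two bounds average to the original ones.

(b) We use the equivalence between the two forms of the CF rate, which is due to \cite{EMZ}. The right side of (\ref{eq:cfcons}) equals $I(x_S;\hat y_R|x_R,y_D)+\Delta$. Adding $I(x_S;y_D|x_R)$ to both sides turns (\ref{eq:cfcons}) into $\hat I\le I_2-\Delta$. Here $\Delta=nJ(N_R/\hat N)$.

We may center the inputs. Independence then gives $M=0$, so the allocation in (\ref{eq:upper}) is $(u,0,r)$, and it is even. By (\ref{eq:upper}) and Lemma \ref{lem:two}, $\hat I\le nF_1$ and $I_2-\Delta\le nF_2$. The inputs (\ref{eq:inputs}) give equality in both, so every even triple with $F_1\le F_2$ is realized.

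Conversely, (\ref{eq:cfcons}) implies $\hat I/n\le\min\{F_1,F_2\}$, and we are done unless $F_1>F_2$. In that case replace $\hat N$ by $\theta\hat N$ with $\theta\ge1$, which increases $F_2$. Since $I(x_R;y_D)\ge\Delta>0$, the function $|H_{RD}|^2r$ is nonzero at some $\omega_i$. Hence $F_2-F_1$ has a positive limit as $\theta\to\infty$. By continuity, some $\theta$ gives $F_1=F_2\ge\hat I/n$.
\end{proof}

\subsection{Capacity Upper Bound}
Let $C^{up}(\mu)=\max_{(u,c,r)}\min\{C_3,C_2\}$, the cut-set expression of \cite{CM}.

\begin{theorem}\label{thm:cut}
The quantity $\frac1n\sup\min\{I_3,I_2\}$ equals $C^{up}(\mu_n)$ for the $n$-CGRC, and tends to $C^{up}(\mu_\infty)$ for the LGRC. In particular, $C^{up}(\mu_n)$ bounds the capacity of the $n$-CGRC when the relay input depends only on earlier blocks.
\end{theorem}
\begin{proof}
Like $C_1$, the functional $C_3$ is concave and invariant under reflection. Repeat the upper and lower bounds of Theorem \ref{thm:df}, with Lemma \ref{lem:two} in place of the estimates for $I_1$.
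\end{proof}

\section{Limit of the Circular Bounds}
The results for the LGRC did not use the convergence of the circular values. Since that convergence is asserted in \cite[App.~C]{CM}, we record a direct proof. The hypothesis ensures that every $n$-CGRC meets the assumptions of Section II.

\begin{theorem}\label{thm:limit}
If $N_R$ and $N_D$ have no zeros, then $C_{DF}(\mu_n)\to C_{DF}(\mu_\infty)$ and $C^{up}(\mu_n)\to C^{up}(\mu_\infty)$.
\end{theorem}
\begin{proof}
Each of $C_1,C_2,C_3$ is $J$ of a linear combination of $u,c,r,2\sqrt{cr}$ with continuous nonnegative coefficients. On the arc of length $2\pi/n$ centered at $\omega_i$, freeze the coefficients at their values at $\omega_i$. By concavity, averaging an allocation over each arc cannot decrease the frozen functionals, so the frozen problem has the same value as the problem for $\mu_n$. If freezing changes the coefficients by at most $\eta_n$, it changes each functional by at most
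\[
\frac{\eta_n}2\int\big(u+c+r+2\sqrt{cr}\big)\,d\mu_\infty\le\eta_n(P_S+P_R).
\]
Uniform continuity gives $\eta_n\to0$.
\end{proof}

\section{An Illustrative Example}
In \cite[Thm.~4]{CM}, $C^{up}(\mu_\infty)$ is stated as an upper bound on the capacity of the LGRC. Theorem \ref{thm:cut} does not make this claim, because it is false under the usual convention that $x_{Rk}$ may depend on all earlier relay outputs. The cause is the effect of link delays found by El Gamal, Hassanpour and Mammen \cite{EHM}, and the following is an instance of their amplify-and-forward scheme.

Take $m=1$, white noises of unit variance, $P_S=4$, $P_R=1/2$, and
\[
y_{Rk}=\tfrac12x_{Sk}+v_{Rk},\qquad y_{Dk}=x_{S(k-1)}+x_{Rk}+v_{Dk}.
\]
The rule $x_{Rk}=\frac12y_{R(k-1)}$ meets the relay power constraint and gives
\[
y_{Dk}=\tfrac54x_{S(k-1)}+\tfrac12v_{R(k-1)}+v_{Dk}.
\]
This is a white Gaussian channel with signal-to-noise ratio $5$, so the capacity is at least $\frac12\log6$.

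All three gains have constant modulus, so by concavity a constant allocation is optimal in $C^{up}$. For $\mu_\infty$ and for every $\mu_n$,
\[
C^{up}=\max_{0\le\alpha\le1}\tfrac12\log\Big(1+\min\big\{5\alpha,\ \tfrac92+2\sqrt{2(1-\alpha)}\big\}\Big)=\tfrac12\log5.9,
\]
the two terms being equal at $\alpha=0.98$. Thus the capacity of this LGRC exceeds $C^{up}(\mu_\infty)$. It is also not the limit of the capacities of the block-memoryless circular channels. Theorems \ref{thm:df} and \ref{thm:cf} are unaffected, since their proofs never compare the two models.

\section{Conclusions}
Two applications of Jensen's inequality determine the DF rate of the finite-memory Gaussian relay channel, for the circular and linear models at once. The same estimates give the CF rate for stationary Gaussian quantization noise and evaluate the cut-set expression. That expression bounds the capacity of the circular channel with a block-by-block relay, but a symbol-by-symbol relay on the linear channel can exceed it.

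\appendix[Existence of Optimal Allocations for $\mu_\infty$]
Koml\'os's theorem \cite{Komlos} states that an $L^1$-bounded sequence of functions on a probability space has a subsequence, all of whose further subsequences have Ces\`aro means converging almost everywhere to one integrable limit. Apply it in turn to the three components of a maximizing sequence for $C_{DF}(\mu_\infty)$ or $C^{up}(\mu_\infty)$. By concavity the Ces\`aro means are again maximizing, and by Fatou's lemma their limit is an allocation. For a constant $b$ depending only on the channel, the integrands of $C_1,C_2,C_3$ lie between $0$ and
\[
\log(1+b/N_R+b/N_D)+\log(1+u+c+r).
\]
The first term is integrable. The second is bounded in $L^2$ over all allocations, because $\log^2(1+x)\le x$ for $x\ge0$. The integrands are therefore uniformly integrable, so the integrals converge and the limit allocation is optimal.

\end{document}
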